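# A uniform central limit theorem for the AUC

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalisation bounds for the Area Under the ROC Curve (AUC) usually either restrict the level sets of the scoring functions or replace the AUC by a margin loss. In this paper, we find the exact condition under which the training AUC is asymptotically normal uniformly over a class. Replace each scoring function by its population rank. When positive and negative instances overlap, the uniform central limit theorem holds for the AUC *if and only if* these rank functions form a Donsker class. With no assumption on the labels, the same condition gives the theorem for every bounded U-statistic which sees the scores only through their order. We also prove a uniform Chernoff–Savage theorem. As a consequence, the Rademacher sum of Usunier, Amini and Gallinari, once centred, yields an asymptotically exact data-dependent bound. Kernel classes with bounded weights and bounded score densities satisfy the condition without any margin, although their classification error can converge polynomially more slowly.

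## 1. Introduction

In document retrieval, medical screening or credit scoring, a learned function is used to sort instances, and it is judged by how often it puts a positive instance above a negative one. On a training set $S$ with positives $x_1,\dots,x_n$ and negatives $x'_1,\dots,x'_m$ whose scores are distinct, this frequency is

$$AUC(f,S)=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m I_{f(x_i)>f(x'_j)},$$

where $I$ denotes an indicator. Let $AUC(f)$ be the corresponding probability under the true distribution. Since $f$ is chosen from a class $\mathcal F$ after $S$ has been seen, the object to understand is the whole process

$$\sqrt N\,\big(AUC(f,S)-AUC(f)\big),\qquad f\in\mathcal F,\quad N=n+m. \tag{1}$$

Usunier, Amini and Gallinari (2005) bounded the uniform deviation of the AUC by a Rademacher average in which the pair $(i,j)$ has weight $\sigma_i+\nu_j$. For kernel classes they obtained a dimension-free bound, at the price of replacing the indicator by a margin loss. Their aim was a tight bound, and they closed by asking for a complexity with structural properties like those available in classification. The difficulty is that the indicator is discontinuous, so the contraction principle does not apply. The usual remedy is to assume that the level sets $\{f>t\}$ are simple.

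We show that no such assumption is needed. The process (1) is governed by the real-valued functions $u_f(x)=\mathbb P(f(X)\le f(x))$, the *population ranks*. Our results are the following.

- For overlapping classes, (1) converges to a Gaussian process exactly when $\{u_f\}$ is a Donsker class. In particular, the degenerate part of the U-process is negligible as soon as its linear part converges.
- The AUC is universal. If its limit theorem holds for one overlapping labelling, then the limit theorem holds for every labelling and every bounded rank U-statistic, of any order and in any number of learned scores.
- The condition has the desired structural property: it passes from a class of scores to its ranks when the score densities are bounded.
- The limit law can be computed from the data.

Section 2 reviews earlier work. In section 3 we prove the characterisation and state its extension to linear rank statistics. Section 4 gives the data-dependent bound and treats kernel classes.

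## 2. Related work

For a single function, asymptotic normality of the AUC follows from (Hoeffding, 1948) and underlies the intervals of (DeLong et al., 1988). For general linear rank statistics it is due to (Chernoff & Savage, 1958), with conditions later weakened in (Hájek, 1968; Hoeffding, 1973).

Uniform bounds for the AUC were first obtained through the VC dimension (Freund et al., 2003) and rank-shatter coefficients (Agarwal et al., 2005). Limit theorems for U-processes (Nolan & Pollard, 1988; Arcones & Giné, 1993; Neumeyer, 2004) require control of both the linear and the degenerate part. Their usable sufficient conditions concern the entropy of the kernels, which here are indicators. The analysis of (Clémençon et al., 2008) also controls the degenerate part separately. The work closest to ours is (Clémençon et al., 2021), which linearises two-sample rank statistics uniformly over VC classes, for smooth score-generating functions and smooth score distributions. Bounds in terms of the real-valued scores (Usunier et al., 2005; Maurer & Pontil, 2019) concern Lipschitz surrogates of the AUC. We do not know of an earlier necessary and sufficient condition involving only functions of one instance.

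Several of our tools have antecedents. Lemma 2 is a standard symmetrisation, close to that of (Usunier et al., 2005). Lemma 3 is an $\ell_2$ counterpart of the inequality of (Diaconis & Graham, 1977) and uses an identity of (Durbin & Stuart, 1951). Lemmas 4 and 10 are limit-theorem versions of chain rules (Maurer, 2016; Chu & Raginsky, 2023) and of uniform Wasserstein estimates (Bartl & Mendelson, 2026). For a single function, lemma 10 is the $L_1$ limit theorem used in (del Barrio et al., 1999). Localising a Gaussian comparison to the cells of a net is a classical device, found in section 2.10 of (van der Vaart & Wellner, 1996). We cite this book as VW.

## 3. A necessary and sufficient condition

### 3.1. Notations and Definitions

Let $\mathcal D$ be the law of $Z=(X,Y)$, let $\mu$ be the law of $X$, and let $S=(Z_1,\dots,Z_N)$ be an i.i.d. sample, with empirical mean $\hat{\mathbb E}_S$. The letters $\sigma_i$ and $\gamma_i$ denote Rademacher and standard Gaussian variables, independent of each other and of $S$. We write

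$$\mathbb G_Ng=\sqrt N(\hat{\mathbb E}_Sg-\mathbb Eg),\qquad W_g=\frac1{\sqrt N}\sum_{i=1}^N\gamma_i\,g(Z_i).$$

A sequence of processes indexed by $T$ *converges* if it converges in law in $\ell^\infty(T)$ to a tight limit. A class is *Donsker* if $\mathbb G_N$ converges on it. For a centred Gaussian process $V$, we denote by $d_V(s,t)$ the standard deviation of $V_s-V_t$. Processes such as $W$ are Gaussian given $S$, and $d_W$ is understood conditionally.

Throughout, $\mathcal F$ is countable, to avoid questions of measurability, and $f(X)$ has no atom for any $f\in\mathcal F$. The latter can always be arranged by appending to $X$ an independent uniform variable which breaks ties. We define

$$u_f(x)=\mu\{f\le f(x)\},\qquad R_i^f=\#\{j: f(X_j)\le f(X_i)\}.$$

Each $u_f(X)$ is uniform on $[0,1]$. Almost surely, every $R^f$ is a permutation, and $f$ and $u_f$ order the sample in the same way.

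A *rank kernel* of order $r$ in $k$ scores is a family of symmetric measurable functions $Q_{\mathbf f}(z_1,\dots,z_r)\in[0,1]$, indexed by $\mathbf f\in\mathcal F^k$, with the following property: $Q_{\mathbf f}$ and $Q_{\mathbf g}$ agree at $(z_1,\dots,z_r)$ whenever, for each $l\le k$, the functions $f_l$ and $g_l$ order $x_1,\dots,x_r$ in the same way. The dependence on the labels and instances is otherwise arbitrary. Up to normalisation, this covers weighted AUCs, the volume under the ROC surface, the concordance index, and Kendall's tau between two learned scores. We denote by $U_NQ$ the average of $Q$ over the $r$-subsets of $S$, and put $\bar Q(z)=\mathbb EQ(z,Z_2,\dots,Z_r)$.

For labels in $\{1,-1\}$, let $p=\mathbb P(Y=1)\in(0,1)$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$, and let $\mathcal D_1,\mathcal D_{-1}$ be the conditional laws of $X$. We call $\mathcal D$ *overlapping* if $c\le\eta\le1-c$ for some $c>0$. We set $AUC(f,S)=1/2$ if $nm=0$. With $v_f(x)=\mathcal D_{-1}\{f<f(x)\}$ and $v'_f(x)=\mathcal D_1\{f>f(x)\}$, the influence function of the AUC is

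$$\psi_f(x,y)=\frac{I_{y=1}}{p}\big(v_f(x)-AUC(f)\big)+\frac{I_{y=-1}}{1-p}\big(v'_f(x)-AUC(f)\big).$$

Besides the contraction principle and the bounded differences inequalities, we use four standard facts.

**(F1)** A convergent sequence $\Xi_N$ has *finite approximation*: for every $\epsilon>0$ there is a map $\pi:T\to T$ with finitely many values such that
$$\limsup_N\mathbb P\Big(\sup_t|\Xi_N(t)-\Xi_N(\pi t)|>\epsilon\Big)\le\epsilon.$$
Conversely, finite approximation and convergence of the finite-dimensional laws imply convergence (VW, theorems 1.5.4 and 1.5.6).

**(F2)** A Donsker class $\mathcal G$ with bounded means has finite $\rho$-nets in $L_2$. Let $M_\rho$ be their least size, and $\pi_\rho$ a nearest-point projection onto such a net. Then
$$\lim_{\rho\to0}\rho^2\ln M_\rho=0,\qquad \lim_{\rho\to0}\limsup_N\mathbb E\sup_g|W_g-W_{\pi_\rho g}|=0,$$
and $\mathbb E\sup_g|W_g|$ is bounded in $N$ (Ledoux & Talagrand, 1991, corollary 3.19 and theorem 14.6). Moreover, $\mathbb P(\sup_g|g(Z)|>t)=o(t^{-2})$ (VW, lemma 2.3.9).

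**(F3)** For classes with bounded means, the Donsker property is preserved by sums, by symmetric convex hulls, by composition with one Lipschitz function and by multiplication by one bounded function (VW, section 2.10).

**(F4)** If $d_V\le d_{V'}$, then $\mathbb E\sup V\le\mathbb E\sup V'$ (the Sudakov–Fernique inequality). Also, by symmetrisation,
$$\mathbb E\sup_g|\mathbb G_Ng|\le2\,\mathbb E\sup_g\Big|N^{-1/2}\sum_i\sigma_ig(Z_i)\Big|\le3\,\mathbb E\sup_g|W_g|.$$

### 3.2. Main result

**Theorem 1.** *For given $\mu$ and $\mathcal F$, the following are equivalent.*

*(i) The class $\{u_f: f\in\mathcal F\}$ is Donsker.*

*(ii) For every label space, every $\mathcal D$ with marginal $\mu$ and every rank kernel, the class $\{\bar Q_{\mathbf f}\}$ is Donsker and*
$$\mathbb E\sup_{\mathbf f\in\mathcal F^k}\Big|\sqrt N(U_NQ_{\mathbf f}-\mathbb EQ_{\mathbf f})-r\,\mathbb G_N\bar Q_{\mathbf f}\Big|\longrightarrow0. \tag{2}$$

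*(iii) For some overlapping $\mathcal D$ with marginal $\mu$, the process (1) converges.*

*(iv) For some overlapping $\mathcal D$ with marginal $\mu$, the class $\{\psi_f\}$ is Donsker.*

*If they hold, then for every binary labelling of $\mu$, overlapping or not, $\{\psi_f\}$ is Donsker and*
$$\sup_{f\in\mathcal F}\Big|\sqrt N\big(AUC(f,S)-AUC(f)\big)-\mathbb G_N\psi_f\Big|\longrightarrow0\quad\text{in probability.} \tag{3}$$

Some condition on the labels is needed in (iii) and (iv). If every $f$ separates the two classes perfectly, then the AUC is identically 1, whatever the ranks do within each class.

*Proof.* The main implication is **(i) ⇒ (ii)**. We first bound the U-process by a Gaussian process. Although a rank kernel is discontinuous in the scores, we show that its averages are Lipschitz in the *sample ranks*, which permits a Gaussian comparison. We then replace sample ranks by population ranks.

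Let $N\ge r$ and $b=\lfloor N/r\rfloor$, so that $N/b\le2r$. Cut the first $rb$ points into $r$ consecutive blocks of size $b$, with empirical measures $P^1,\dots,P^r$. For $i\le b$, let $\Gamma_i(Q)$ be the average of $Q(Z_i,\cdot)$ under $P^2\otimes\dots\otimes P^r$.

**Lemma 2.** *For a countable, uniformly bounded class of symmetric kernels, both $r^{-1}\mathbb E\sup_Q|U_NQ-\mathbb EQ|$ and $\mathbb E\sup_Q|(P^1-\mathcal D)\bar Q|$ are at most*
$$\frac3b\,\mathbb E\sup_Q\Big|\sum_{i\le b}\gamma_i\Gamma_i(Q)\Big|.$$

*Proof.* Let $A=\mathbb E\sup_Q|(P^1-\mathcal D)\otimes P^2\otimes\dots\otimes P^r\,Q|$. Conditionally on the last $r-1$ blocks, (F4) bounds $A$ by the displayed quantity. By Jensen's inequality, replacing some of $P^2,\dots,P^r$ by $\mathcal D$ does not increase $A$. This gives the second bound. By telescoping and symmetry, it also gives $\mathbb E\sup_Q|P^1\otimes\dots\otimes P^rQ-\mathbb EQ|\le rA$. Finally, $U_NQ$ is the average of $P^1\otimes\dots\otimes P^rQ$ over all reorderings of the sample. □

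The Lipschitz property comes from an inequality for permutations.

**Lemma 3.** *Let $R,R'$ be permutations of $\{1,\dots,N\}$, and let $d_i$ be the number of $j$ such that $(R_i-R_j)(R'_i-R'_j)<0$. Then $\|d\|_2^2\le3\|R-R'\|_2^2$.*

*Proof.* We may assume $R_i=i$. Let $s_i=\#\{j>i:R'_j<R'_i\}$ and $t_i=\#\{j<i:R'_j>R'_i\}$. Then $d_i=s_i+t_i$ and $R'_i-i=s_i-t_i$, so
$$\|d\|_2^2=\|R-R'\|_2^2+4\sum_is_it_i.$$
Since $\sum_i(R'_i)^2=\sum_ii^2$, we also have
$$\|R-R'\|_2^2=2\sum_ii\,(t_i-s_i)=2\sum_{j<l,\ R'_j>R'_l}(l-j).$$
Now $\sum_is_it_i$ counts the triples $j<i<l$ with $R'_j>R'_i>R'_l$. Each inversion $(j,l)$ is the outer pair of at most $l-j$ of them. Hence $\sum_is_it_i\le\frac12\|R-R'\|_2^2$. □

We return to the proof of theorem 1. Fix $\mathbf f,\mathbf g\in\mathcal F^k$, and let $d^l$ be the vector of lemma 3 for $R^{f_l}$ and $R^{g_l}$. Complete $Z_i$ to an $r$-tuple by drawing one point from each of the other blocks. The two kernels can differ only if, for some $l$, the tuple contains a pair which $f_l$ and $g_l$ order differently. Separating the pairs which contain $Z_i$ from the others gives
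$$|\Gamma_i(Q_{\mathbf f})-\Gamma_i(Q_{\mathbf g})|\le\sum_{l=1}^k\Big(\frac{d^l_i}b+\frac{\|d^l\|_1}{2b^2}\Big).$$
Using $\|d^l\|_1\le\sqrt N\|d^l\|_2$ and lemma 3, we obtain
$$\|\Gamma(Q_{\mathbf f})-\Gamma(Q_{\mathbf g})\|_2\le\frac{\sqrt3\,(1+\sqrt{r/2})}b\sum_{l=1}^k\|R^{f_l}-R^{g_l}\|_2. \tag{4}$$
Define
$$V_{\mathbf f}=N^{-1/2}\sum_{i\le b}\gamma_i\Gamma_i(Q_{\mathbf f}),\qquad \hat W_f=N^{-3/2}\sum_{i\le N}\gamma_iR_i^f.$$
Let $\hat W_{\mathbf f}=\sum_l\hat W^{(l)}_{f_l}$, where the $\hat W^{(l)}$ use the same sample and independent Gaussian multipliers. By (4), $d_V\le C\,d_{\hat W}$ on $\mathcal F^k$, where $C$ depends only on $r$ and $k$.

The sample rank is obtained from the population rank by a map which depends on $f$ and on $S$. To handle this, we need a contraction principle which holds for all Lipschitz maps at once. Let $\mathcal L_\epsilon$ be the set of 1-Lipschitz functions from $[0,1]$ to $[-\epsilon,\epsilon]$. The next lemma is proved in Appendix A.

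**Lemma 4.** *Let $\mathcal G$ be a countable Donsker class with values in $[0,1]$, and let $\omega_N(\epsilon)=\mathbb E\sup_{g\in\mathcal G,\,\phi\in\mathcal L_\epsilon}|W_{\phi\circ g}|$. Then*

*(a) $\lim_{\epsilon\to0}\limsup_N\omega_N(\epsilon)=0$;*

*(b) the class $\{\phi\circ g:g\in\mathcal G,\ \phi\in\mathcal L_1\}$ is Donsker.*

The map in question is a step function, so lemma 4 does not apply to it directly. We enclose it between two Lipschitz functions, and find that the area between them is itself a value of the empirical process.

**Lemma 5.** *Under (i), both $\mathbb E\sup_{f,i}|R^f_i/N-u_f(X_i)|$ and $\mathbb E\sup_f|\hat W_f-W_{u_f}|$ tend to 0.*

*Proof.* Fix $f$ and write $u_i=u_f(X_i)$. Let $a(t)=a_f(t)=N^{-1}\sum_iI_{u_i\le t}-t$ on $[0,1]$, and $a=0$ elsewhere. Then $R_i^f/N-u_i=a(u_i)$, and $\sqrt N\int\phi\,da=\mathbb G_N(\phi\circ u_f)$ for continuous $\phi$.

The function $a(t)+t$ is nondecreasing on $\mathbb R$, which implies $\|a\|_\infty^2\le2\|a\|_1$. Integration by parts gives $\|a\|_1\le\sup_{\phi\in\mathcal L_1}\int\phi\,da$. By lemma 4(b), $\sup_f\|a_f\|_\infty$ therefore tends to 0 in probability, and hence in mean. This is the first claim. By McDiarmid's inequality, for each $\epsilon>0$ the event $E=\{\sup_f\|a_f\|_\infty\le\epsilon\}$ then fails with probability exponentially small in $N$.

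Consider the envelopes
$$a^+(t)=\sup_s\big(a(s)-|t-s|\big),\qquad a^-(t)=\inf_s\big(a(s)+|t-s|\big).$$
They are 1-Lipschitz, compactly supported and bounded by $\|a\|_\infty$, and $a^-\le a\le a^+$. Since $a(s)+s$ is nondecreasing,
$$a^+(t)=t+\sup_{s\ge t}\big(a(s)-s\big),\qquad a^-(t)=t+\inf_{s\le t}\big(a(s)-s\big).$$
Thus $(a^\pm)'=1$ at every continuity point of $a$ where $a^\pm\ne a$. Integrating by parts over $\mathbb R$, and using $\int a^\pm(a^\pm)'\,dt=0$, we get
$$\int a^\pm\,da=\int(a^\pm-a)(a^\pm)'\,dt=\int(a^\pm-a)\,dt.$$
The gap $h=a^+-a^-\ge0$ therefore satisfies
$$\sqrt N\int_{\mathbb R}h\,dt=\mathbb G_N(h\circ u_f). \tag{5}$$
Regard the pairs $(X_i,\gamma_i)$ as an i.i.d. sample. Using $0\le a-a^-\le h$, then $\mathbb E|\gamma|\le1$ and (5), we find
$$\begin{aligned}|\hat W_f-W_{u_f}|&\le|W_{a^-\circ u_f}|+N^{-1/2}\sum_i|\gamma_i|h(u_i)\\&\le|W_{a^-\circ u_f}|+\mathbb G_N(|\gamma|\,h\circ u_f)+\mathbb G_N(h\circ u_f).\end{aligned}$$
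On $E$, the restrictions of $a^-$ and $h/2$ to $[0,1]$ belong to $\mathcal L_\epsilon$. Take suprema over $f$ and $\mathcal L_\epsilon$, and apply (F4), noting that $\sigma_i|\gamma_i|$ is standard Gaussian. The three terms contribute at most $\omega_N(\epsilon)$, $4\omega_N(\epsilon)$ and $6\omega_N(\epsilon)$. Hence
$$\mathbb E\sup_f|\hat W_f-W_{u_f}|\le11\,\omega_N(\epsilon)+\sqrt N\,\mathbb P(E^c),$$
and lemma 4(a) concludes the proof. □

We can now finish (i) ⇒ (ii). Let $\pi=\pi_\rho$ be the projection given by (F2) for the class $\{u_f\}$. We view it as a map of $\mathcal F$ onto $M_\rho$ representatives, acting coordinatewise on $\mathcal F^k$. Put $\hat\rho=\sup_{\mathbf f}d_V(\mathbf f,\pi\mathbf f)$. The functions $(u_f-u_{\pi f})^2$ satisfy the uniform law of large numbers by (F3). With the first claim of lemma 5, this gives $\limsup_N\mathbb E\hat\rho\le C\sqrt k\,\rho$.

Attach an independent standard Gaussian $\xi$ to each value of $\pi$, and compare the processes
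$$V_{\mathbf f}-V_{\pi\mathbf f}\qquad\text{and}\qquad C(\hat W_{\mathbf f}-\hat W_{\pi\mathbf f})+\sqrt2\,\hat\rho\,\xi_{\pi\mathbf f}.$$
If $\pi\mathbf f=\pi\mathbf g$, the increment of the first is dominated by that of the second because $d_V\le Cd_{\hat W}$. Otherwise, the first increment has standard deviation at most $2\hat\rho$, and the second at least $2\hat\rho$. The first process is symmetric and vanishes at the representatives. So (F4) gives
$$\mathbb E\sup_{\mathbf f}|V_{\mathbf f}-V_{\pi\mathbf f}|\le2Ck\,\mathbb E\sup_f|\hat W_f-\hat W_{\pi f}|+4\sqrt{k\ln M_\rho}\;\mathbb E\hat\rho.$$
By lemma 5 and (F2), the right side tends to 0 when $N\to\infty$ and then $\rho\to0$.

Now apply lemma 2 to the class $\{Q_{\mathbf f}-Q_{\pi\mathbf f}\}$, using sample size $N$ for its first bound and $rN$ for its second. For each of the two processes in (2), the expected supremum of its increments between $\mathbf f$ and $\pi\mathbf f$ tends to 0 in the same iterated limit. By (F1), $\{\bar Q_{\mathbf f}\}$ is Donsker. At each of the finitely many representatives, the difference in (2) tends to 0 in $L_2$ (Hoeffding, 1948). This proves (2).

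**(ii) ⇒ (3), (iii) and (iv).** Let $Q_f$ be the symmetrisation of $I_{y_1=1,y_2=-1}\,I_{f(x_1)>f(x_2)}$. Then
$$U_NQ_f=\frac{nm}{N(N-1)}AUC(f,S),\qquad2\bar Q_f=(1-p)I_{y=1}v_f+pI_{y=-1}v'_f.$$
Let $Q_0$ be the same kernel without the factor involving $f$. We have $2\bar Q_f-2AUC(f)\bar Q_0=p(1-p)\psi_f$, so $\{\psi_f\}$ is Donsker. From the expansion (2) for $Q_f$, subtract $AUC(f)$ times the expansion for $Q_0$. Dividing by $U_NQ_0\to p(1-p)$ gives (3). Taking any overlapping labelling gives (iii) and (iv).

**(iii) ⇒ (i).** The normalised rank sum of the positives is
$$\Sigma_N(f)=\frac1{N^2}\sum_iI_{Y_i=1}R_i^f=\frac{nm}{N^2}AUC(f,S)+\frac{n(n+1)}{2N^2}.$$
Since $n/N=p+O_P(N^{-1/2})$ and $AUC(f)\in[0,1]$, assumption (iii) implies that $\sqrt N\big(\Sigma_N(f)-p(1-p)AUC(f)-p^2/2\big)$ has finite approximation.

Draw a second set of labels $Y'_i$, independent of the first given the instances, and put $e_i=I_{Y_i=1}-I_{Y'_i=1}$. By subtraction, $N^{-3/2}\sum_ie_iR_i^f$ has finite approximation. So for $\epsilon<1/2$ there is a finite-valued $\pi$ such that, for large $N$,
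$$\Xi=\sup_f\Big|N^{-3/2}\sum_ie_i(R_i^f-R_i^{\pi f})\Big|$$
satisfies $\mathbb P(\Xi>\epsilon)\le\epsilon$. Changing one pair $(X_i,e_i)$ changes $\Xi$ by at most $4/\sqrt N$, so $\operatorname{Var}\Xi\le4$. As the median of $\Xi$ is at most $1/2$, we get $\mathbb E\Xi^2\le16$. The Cauchy–Schwarz inequality then gives $\mathbb E\Xi\le\epsilon+4\sqrt\epsilon\le5\sqrt\epsilon$.

Given the instances, the $e_i$ are independent and symmetric, and $|e_i|$ has mean $2\eta(X_i)(1-\eta(X_i))\ge c$. By Jensen's inequality and the contraction principle,
$$A_N:=\mathbb E\sup_f\Big|\sum_{i\le N}\sigma_i(R_i^f-R_i^{\pi f})\Big|\le\frac{5\sqrt\epsilon}{c}N^{3/2}.$$
Now add $N$ further instances. For $i\le N$, the rank of $X_i$ under $f$ increases by an amount whose conditional mean, given the first $N$ instances, is $Nu_f(X_i)$. Averaging over the new instances and their signs gives
$$N\,\mathbb E\sup_f\Big|\sum_{i\le N}\sigma_i(u_f-u_{\pi f})(X_i)\Big|\le A_{2N}+A_N\le\frac{20\sqrt\epsilon}{c}N^{3/2}.$$
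By (F4) and (F1), $\{u_f\}$ is Donsker.

**(iv) ⇒ (i).** By (F3), the functions
$$I_{y=1}\,v_f(x)/\eta(x)=I_{y=1}\big(p\psi_f(x,y)+AUC(f)\big)/\eta(x)$$
form a Donsker class. Their conditional means given $X$ are the $v_f$. By Jensen's inequality, (F2), (F4) and (F1), the class $\{v_f\}$ is Donsker. Since $\mathcal D_{-1}\ge c\mu$, we have $c|u_f(x)-u_f(x')|\le|v_f(x)-v_f(x')|$. Thus $cu_f=\phi_f\circ v_f$ for some $\phi_f\in\mathcal L_1$, and lemma 4(b) applies. □

### 3.3. Linear rank statistics

Criteria which stress the top of the list weight the ranks by a function $J$. For labels $Y\in[0,1]$, let
$$T_N(f)=\sum_{i=1}^NY_i\int_{(R_i^f-1)/N}^{R_i^f/N}J(t)\,dt,\qquad T(f)=\mathbb E\big[YJ(u_f(X))\big].$$
With $m_f(t)=\mathbb E[Y\mid u_f(X)=t]$, put
$$\psi^J_f(x,y)=yJ(u_f(x))-\int_{1/2}^{u_f(x)}m_f\,dJ.$$
The following uniform Chernoff–Savage theorem is proved in Appendix B. Its integral condition is the one used by (Hoeffding, 1973) for a single function. It allows the unbounded normal and log-rank scores.

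**Theorem 6.** *Let $J$ be nondecreasing and locally absolutely continuous on $(0,1)$, with $\int\sqrt{t(1-t)}\,dJ(t)<\infty$. If $\{J\circ u_f\}$ is Donsker, then so is $\{\psi_f^J\}$, and*
$$\sup_{f\in\mathcal F}\big|\sqrt N(T_N(f)-T(f))-\mathbb G_N\psi^J_f\big|\longrightarrow0\quad\text{in probability.}$$

For Lipschitz $J$, the Donsker hypothesis follows from the conditions of theorem 1, by (F3). No regularity of $m_f$ is required.

## 4. Calculating an exact bound from the data

The limit law in theorem 1 depends on $\mathcal D$, but it can be estimated with the weights of (Usunier et al., 2005). Give the positives independent signs $\sigma_i$ and the negatives independent signs $\nu_j$, and define
$$B_S(f)=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m(\sigma_i+\nu_j)\Big(I_{f(x_i)>f(x'_j)}-AUC(f,S)\Big).$$
This is the sum inside their Rademacher average, centred and divided by two. Let $\hat q_\delta(S)$ be the $(1-\delta)$-quantile of $\sup_f|B_S(f)|$ over the signs.

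**Theorem 7.** *Suppose that $\{u_f\}$ is Donsker and that $\mathbb E\psi_f^2>0$ for some $f$. Then, for every $\delta\in(0,1)$,*
$$\mathbb P\Big(\forall f\in\mathcal F:\ |AUC(f)-AUC(f,S)|\le\hat q_\delta(S)\Big)\longrightarrow1-\delta.$$
*Moreover, $\sqrt N\hat q_\delta(S)$ converges in probability to a positive constant. If $\hat q_\delta$ is multiplied by any constant less than 1, the limiting probability is less than $1-\delta$.*

*Proof.* Let $\varepsilon_i$ be the sign given to $Z_i$. Let $S_+$ and $S_-$ be the subsamples with sign $+1$ and $-1$, and let $n_\pm,m_\pm$ be their class sizes. The weight $\sigma_i+\nu_j$ is $\pm2$ within $S_\pm$ and 0 across the two subsamples. Hence
$$B_S(f)=\frac{2n_+m_+}{nm}\big(AUC(f,S_+)-AUC(f,S)\big)-\frac{2n_-m_-}{nm}\big(AUC(f,S_-)-AUC(f,S)\big).$$
Both coefficients tend to $1/2$. Given the signs, $S_+$ and $S_-$ are i.i.d. samples, and their sizes are $N/2+o_P(N)$. We apply (3) to $S_+$, $S_-$ and $S$. Since $\mathbb E\psi_f=0$, we get, uniformly in $f$,
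$$\sqrt NB_S(f)=N^{-1/2}\sum_i\varepsilon_i\psi_f(Z_i)+o_P(1).$$
Let $\mathbb G$ be the Gaussian limit of (1). By the conditional multiplier theorem (VW, theorem 2.9.6), the law of $\sqrt N\sup_f|B_S(f)|$ given $S$ converges in probability to that of $\sup_f|\mathbb G(f)|$. As $\mathbb G$ is tight, centred and nonzero, this supremum has a continuous, strictly increasing distribution function on $[0,\infty)$ (Gaenssler et al., 2007). So $\sqrt N\hat q_\delta$ converges in probability to its $(1-\delta)$-quantile, and all the claims follow from (3). □

Equation (3) also covers the output $\hat f\in\mathcal F$ of any learning algorithm. Suppose that $\|u_{\hat f}-u_{f_0}\|_2\to0$ in probability for some $f_0\in\mathcal F$. Then $\hat f$ and $f_0$ order a fresh pair differently with vanishing probability, so $\|\psi_{\hat f}-\psi_{f_0}\|_2\to0$. By asymptotic equicontinuity, the value of (1) at $\hat f$ is asymptotically normal, with mean 0 and variance $\mathbb E\psi_{f_0}^2$. The training AUC then has the same first-order law as the AUC on a test set of size $N$.

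To apply these results, one needs to check (i) from the scores themselves.

**Theorem 8.** *Suppose that $\mathcal F$ is a uniformly bounded Donsker class, and that every $f(X)$ has a density bounded by the same constant $L$. Then $\{u_f\}$ is Donsker.*

*In particular, let $K$ be a bounded kernel with feature map $\varphi$ into a separable Hilbert space. Then condition (i) holds for every countable class of functions $f_w=\langle w,\varphi(\cdot)\rangle$ with $\|w\|\le B$ and score densities at most $L$.*

*Proof.* We have $u_f=H_f\circ f$, where the distribution function $H_f$ is $L$-Lipschitz. After rescaling, lemma 4(b) applies. For kernel classes, $\mathbb G_Nf_w=\langle w,\mathbb G_N\varphi\rangle$, which converges by the central limit theorem in Hilbert space. □

The density condition holds with $L=1/s$ when, for example, the features are log-concave within each class and the scores have standard deviation at least $s$ within each class. Under the density condition, the theorem also covers convex hulls of bounded VC classes, and balls of $C^\beta([0,1]^d)$ with $\beta>d/2$.

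Theorem 8 has no counterpart for classification, so it cannot be obtained by showing that the level sets form a Donsker class.

**Proposition 9.** *There are a distribution and a kernel class satisfying the hypotheses of theorem 8 for which the expected uniform deviation of the error rate of the classifiers $\{f>1/2\}$ is at least $cN^{-3/7}$, for some $c>0$ and all large $N$.*

*Proof.* Let $x=(t,j)$, where $t$ is uniform on $[0,1]$ and, independently, the integer $j\ge1$ has probability proportional to $j^{-5/4}$. Let $Y$ be an independent fair sign, so that every classifier has error $1/2$. Take $K(x,x')=tt'+I_{j=j'}$ and $f_w(x)=t+w_j$, where $w$ is rational, finitely supported and satisfies $\|w\|_2\le1$. These functions have norm at most $\sqrt2$ and score densities at most 1.

Let $D=\lceil N^{4/7}\rceil$, and choose a rational $h$ between $D^{-1/2}/4$ and $D^{-1/2}/2$. For $D<j\le2D$, the cell $(1/2-h,1/2]\times\{j\}$ has probability of order $D^{-7/4}$, that is, of order $1/N$. With probability bounded below, it therefore contains exactly one sample point, and that point is positive. Set $w_j=h$ for these $j$, and $w_j=0$ otherwise. Then $\|w\|_2\le1/2$, and each such cell corrects one training error of $w=0$. The two empirical errors thus differ on average by at least a constant times $D/N\ge N^{-3/7}$. □

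## 5. Conclusion and perspectives

We have characterised, for overlapping classes, when the training AUC obeys a uniform central limit theorem. The relevant complexity is the ordinary one of the population ranks. It controls every bounded rank U-statistic, it is inherited from the scores when their densities are bounded, and it leads to a data-dependent bound whose asymptotic level is exact. For kernel machines with bounded score densities, controlling the norm of the weights is thus enough for the AUC itself to generalise at rate $N^{-1/2}$, even where the error rate does not.

Our conclusions are asymptotic, for a fixed class and fixed class proportions. Lemmas 2 and 3 and identity (5) hold at every sample size, and may be useful for classes which grow with $N$ or for a vanishing minority class. We have also not addressed the cost of computing the supremum which defines $\hat q_\delta$.

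## Appendix A: proof of lemma 4

In the appendices, $C$ denotes absolute constants and the $\xi$ are independent standard Gaussians. Suprema over Lipschitz functions may be restricted to countable dense sets.

Let $\epsilon\le1$. We first construct a centred Gaussian process $\zeta$ on $\mathcal L_\epsilon$ such that
$$d_\zeta(\phi,\phi')\ge\|\phi-\phi'\|_\infty,\qquad\mathbb E\sup_\phi\zeta_\phi\le C\sqrt\epsilon. \tag{6}$$
For $\epsilon_j=2^{-j}\epsilon$, the set $\mathcal L_\epsilon$ has an $\epsilon_j$-net in the uniform norm with at most $e^{C/\epsilon_j}$ points (VW, theorem 2.7.1). Let $p_j\phi$ be a point of this net within $\epsilon_j$ of $\phi$, and put
$$\zeta_\phi=4\sum_{j\ge1}\epsilon_j\,\xi_{j,p_j\phi}.$$
If $\phi\ne\phi'$, there is $j\ge1$ with $2\epsilon_j<\|\phi-\phi'\|_\infty\le4\epsilon_j$. Then $p_j\phi\ne p_j\phi'$, which gives the first part of (6). The second follows from $\mathbb E\sup\zeta\le4\sum_j\epsilon_j\sqrt{2C/\epsilon_j}$.

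Let $\pi=\pi_\rho$ be as in (F2). Given $S$, compare $V_{g,\phi}=W_{\phi\circ g}$ with
$$V'_{g,\phi}=\sqrt2\,\big(W_g-W_{\pi g}+\zeta_\phi+\epsilon\,\xi_{\pi g}\big), \tag{7}$$
where $W$, $\zeta$ and the $\xi_{\pi g}$ are independent. Consider two indices $(g,\phi)$ and $(g',\phi')$. If $\pi g=\pi g'$, then
$$d_V\le d_W(g,g')+\|\phi-\phi'\|_\infty\le d_{V'}.$$
If $\pi g\ne\pi g'$, then $d_V\le2\epsilon\le d_{V'}$. Since $\mathcal L_\epsilon$ is symmetric, (F4) gives
$$\omega_N(\epsilon)\le\sqrt2\,\mathbb E\sup_g|W_g-W_{\pi g}|+C\sqrt\epsilon+2\epsilon\sqrt{\ln M_\rho}.$$
Letting $N\to\infty$, then $\epsilon\to0$, and finally $\rho\to0$ proves (a).

For (b), write $\phi=\phi_1+\phi_2$, where $\phi_1$ interpolates $\phi$ linearly on the grid of mesh $1/l$. The function $\phi_1$ is a combination of $l+1$ fixed Lipschitz functions, with coefficients in $[-1,1]$. By (F3), the functions $\phi_1\circ g$ lie in a Donsker class. Since $\phi_2/2\in\mathcal L_{1/l}$, (F4) gives $\mathbb E\sup|\mathbb G_N(\phi_2\circ g)|\le6\,\omega_N(1/l)$. By (a), the whole process has finite approximation, and (F1) applies. □

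## Appendix B: proof of theorem 6

We first extend lemma 4(b) to unbounded classes.

**Lemma 10.** *Let $\mathcal G$ be a countable Donsker class, and let $\tau(t)=\sup_g\mathbb P(|g(Z)|>t)$. If $\int_0^\infty\sqrt{\tau(t)}\,dt<\infty$, then the functions $\phi\circ g$, where $g\in\mathcal G$ and $\phi$ is 1-Lipschitz with $\phi(0)=0$, form a Donsker class.*

*Proof.* The hypothesis gives $\sum_{j\ge0}2^j\sqrt{\tau(2^j)}<\infty$. In particular, the $g^2$ are uniformly integrable, so (F2) applies.

Let $\chi$ be the projection of $\mathbb R$ onto $[-2^{j_0},2^{j_0}]$. By (F3) and lemma 4(b), the functions $\phi\circ\chi\circ g$ form a Donsker class. The remainder $\phi-\phi\circ\chi$ belongs to the set $\mathcal T$ of 1-Lipschitz functions which vanish on this interval. By (F1), it suffices to show that $\sup_{g,\phi\in\mathcal T}|\mathbb G_N(\phi\circ g)|$ tends to 0 in probability when $N\to\infty$ and then $j_0\to\infty$.

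Put
$$s_j=\sup_g\hat{\mathbb E}_SI_{|g|>2^j},\qquad\kappa=\sum_{j\ge j_0}2^{j+1}\sqrt{s_j},$$
and let $\|\cdot\|_j$ be the uniform norm on $[-2^{j+1},2^{j+1}]$. For $\phi,\phi'\in\mathcal T$ and every $g$,
$$\hat{\mathbb E}_S(\phi\circ g-\phi'\circ g)^2\le\sum_{j\ge j_0}s_j\|\phi-\phi'\|_j^2,\qquad\hat{\mathbb E}_S(\phi\circ g)^2\le\kappa^2.$$
Rescaling (6) gives independent processes $\zeta^{(j)}$ on $\mathcal T$ whose distances dominate $\|\cdot\|_j$ and whose expected suprema are at most $C2^j$. Repeat the comparison (7), with $\sum_j\sqrt{s_j}\,\zeta^{(j)}$ in place of $\zeta$ and $\kappa$ in place of $\epsilon$. We obtain
$$\mathbb E_\gamma\sup_{g,\phi\in\mathcal T}|W_{\phi\circ g}|\le\sqrt2\,\mathbb E_\gamma\sup_g|W_g-W_{\pi_\rho g}|+C\kappa\big(1+\sqrt{\ln M_\rho}\big). \tag{8}$$

To bound $\kappa$, apply symmetrisation, contraction and (F2) to the 1-Lipschitz ramp $t\mapsto\min\big((|t|-2^{j-1})_+,2^{j-1}\big)$. This gives
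$$\mathbb Es_j\le\tau(2^{j-1})+C_{\mathcal G}\,2^{-j}N^{-1/2},$$
where $C_{\mathcal G}$ does not depend on $j$ or $N$. For any $\theta>0$, the terms of $\kappa$ with $2^j\le\theta\sqrt N$ therefore have total expectation at most
$$\sum_{j\ge j_0}2^{j+1}\sqrt{\tau(2^{j-1})}+C\sqrt{C_{\mathcal G}\theta}.$$
By the last part of (F2), all other terms vanish with probability tending to 1. As $\theta$ is arbitrary, $\kappa\to0$ in probability in the iterated limit.

Letting $\rho\to0$ last, we see that the left side of (8) tends to 0 in probability in the iterated limit. So does the corresponding Rademacher supremum. The variances of the $\phi\circ g$, for $\phi\in\mathcal T$, tend to 0 uniformly as $j_0\to\infty$. Symmetrisation for probabilities (VW, lemma 2.3.7) therefore gives the claim. □

We now prove theorem 6. Adding a constant to $J$ adds an exactly linear term, so we assume $J(1/2)=0$. The condition on $J$ is the hypothesis of lemma 10 for the class $\{J\circ u_f\}$. For measurable $h$ with $|h|\le1$, put
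$$g_{f,h}(x)=\int_{1/2}^{u_f(x)}h\,dJ.$$
This is a 1-Lipschitz function of $J(u_f(x))$ which vanishes at 0. By lemma 10, $\{g_{f,h}\}$ is Donsker. By (F3), so is $\{\psi^J_f\}$.

**Step 1: the remainder.** Let $a_f$ be as in lemma 5. Let $K_f$ be the continuous function with $K_f(0)=0$ whose slope on $((i-1)/N,i/N)$ is the label of the point of rank $i$. Extend it by constants outside $[0,1]$. Put
$$\hat F_f(t)=\hat{\mathbb E}_S\big[YI_{u_f\le t}\big],\qquad F_f(t)=\int_0^tm_f(s)\,ds.$$
Then $\hat F_f(t)=K_f(t+a_f(t))$, and
$$T_N(f)=\int J\,dK_f,\qquad\hat{\mathbb E}_S[YJ(u_f)]=\int J\,d\hat F_f.$$
The measures $dK_f$ and $d\hat F_f$ have the same mass. By Fubini's theorem, the difference of these two integrals is $\int(\hat F_f-K_f)\,dJ$. Likewise,
$$\mathbb G_Ng_{f,h}=-\sqrt N\int h\,a_f\,dJ. \tag{9}$$
The expression to be bounded in theorem 6 is therefore $\sqrt N\Delta_f(a_f)$, where
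$$\Delta_f(a)=\int\big[K_f(t+a(t))-K_f(t)-m_f(t)a(t)\big]\,dJ(t).$$
Since $K_f'$ and $m_f$ take values in $[0,1]$, the functional $\Delta_f$ is 1-Lipschitz on $L_1(dJ)$.

**Step 2: reduction to finitely many directions.** Partition a compact subinterval $A$ of $(0,1)$ into finitely many intervals, with $1/2$ among their endpoints. Let $\Pi$ average a function over each of these intervals with respect to $dJ$, and set it to 0 outside $A$. By (9) and the self-adjointness of $\Pi$,
$$\sqrt N\|a_f-\Pi a_f\|_{L_1(dJ)}=\sup_{|h|\le1}|\mathbb G_N(g_{f,h}-g_{f,\Pi h})|.$$
The function $|g_{f,h}-g_{f,\Pi h}|$ is at most twice the largest $dJ$-mass of an interval of the partition, plus the distance from $J(u_f)$ to $J(A)$. Its $L_2$ norm is thus uniformly small when $A$ is large and the partition is fine. By asymptotic equicontinuity, the right side is then small in probability, uniformly in $f$.

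By (9) again, the functions $\sqrt N\,\Pi a_f$ are uniformly bounded in probability in a fixed finite-dimensional space. Also, $C_c^1(0,1)$ is dense in $L_1(dJ)$. Hence for each $\epsilon>0$ there is a finite set $\mathcal A\subset C_c^1(0,1)$ with the following property. For large $N$, with probability at least $1-\epsilon$, every $\sqrt Na_f$ is within $\epsilon$ of $\mathcal A$ in $L_1(dJ)$. By step 1, it remains to show that for each fixed $\alpha\in C_c^1(0,1)$,
$$\sup_f\sqrt N\,\big|\Delta_f(\alpha/\sqrt N)\big|\longrightarrow0\quad\text{in probability.} \tag{10}$$

**Step 3: a fixed direction.** Let $A\subset(0,1)$ be a compact interval containing the support of $\alpha$. We have $|K_f-\hat F_f|\le|a_f|$. Moreover, $\int_A|\hat F_f-F_f|\,dJ$ is a supremum of empirical deviations of functions of the form $y\,(\lambda-g_{f,h}(x))$, with $\lambda$ bounded. These form a Donsker class. Together with (9), this gives
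$$\sup_f\int_A|K_f-F_f|\,dJ\longrightarrow0\quad\text{in probability.}$$
So (10) follows from the next deterministic claim. *Let $K_l,F_l$ be nondecreasing 1-Lipschitz functions on $[0,1]$ which vanish at 0. If $\int_A|K_l-F_l|\,dJ\to0$ and $\epsilon_l\to0$ with $\epsilon_l>0$, then*
$$\int\Big[\frac{K_l(t+\epsilon_l\alpha(t))-K_l(t)}{\epsilon_l}-F'_l(t)\alpha(t)\Big]J'(t)\,dt\longrightarrow0.$$

By the Arzelà–Ascoli theorem, it suffices to treat subsequences along which $K_l\to K$ and $F_l\to F$ uniformly. The expression equals
$$\int_0^1\!\!\int\big[K'_l(t+s\epsilon_l\alpha(t))-F'_l(t)\big]\alpha(t)J'(t)\,dt\,ds.$$
For each $s$, the functions $t\mapsto K_l(t+s\epsilon_l\alpha(t))$ are uniformly Lipschitz and converge uniformly to $K$. Their derivatives are $K'_l(t+s\epsilon_l\alpha(t))+O(\epsilon_l)$, and they converge to $K'$ in the weak\* topology of $L_\infty$. Likewise $F'_l\to F'$ in that topology. Since $\alpha J'$ is integrable, the expression tends to $\int(K'-F')\alpha J'\,dt$.

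Finally, $K=F$ almost everywhere on $A\cap\{J'>0\}$. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. The limit is therefore 0, which proves the claim and theorem 6. □
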